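# Tight Regret Bounds for LQG Control under Fixed-Signal Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that broadcasts one input to a population of agents can reveal the measurements it collects. Degue and Le Ny studied Linear Quadratic Gaussian (LQG) control when the map from measurements to controls must be $(\epsilon,\delta)$-differentially private for $\ell_2$-bounded changes in one agent's signal, and they optimized a two-stage linear architecture. This article determines how much is gained by allowing all causal controllers. We consider nondegenerate, time-invariant, stabilizable and detectable models with stationary boundary conditions. For all $\epsilon,\delta>0$, the total excess cost over the non-private optimum, or regret, can be kept bounded, so the steady-state price of privacy is zero. Fix $\epsilon>0$, and let the horizon $T$ and $L=\ln(1/\delta)$ be large. For stable plants, the optimal regret is asymptotically $\min\{\mu T,\Gamma L\}$, where $\mu$ is the regret per step of the zero input and $\Gamma$ is the least cost per nat of communicating through the plant. For other plants it has order $\min\{T,L/\ln L\}^\alpha$, with $\alpha$ determined by the Jordan form. The gain exposes a weakness of the definition, which tests a controller only on signals fixed in advance: no controller with zero steady-state price is private in closed loop. For stable plants, $\Gamma L$ is also the sharp regret threshold below which the guarantee carries over to the closed loop, on average over the plant noise and with $\delta$ replaced by a power of $\delta$.

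## I. Introduction

Traffic advisories and demand-response signals are computed from data supplied by individuals and then broadcast to all of them. Differential privacy [2] limits what such a signal can disclose about one participant. An operator who adopts this guarantee needs to know how much control performance it costs, and whether it still applies once the published signal acts on the people being measured.

Le Ny and Pappas [3] developed differentially private filtering. For linear quadratic control, the designs in [4]–[6] add noise to each measurement. Degue and Le Ny [1], [7] obtain a lower cost by first combining the measurements through a constant matrix, and then adding Gaussian noise and applying an LQG controller. They compute the best such matrix by semidefinite programming. All these works analyze or optimize a given architecture. The problem posed in [1] is broader, since it admits any causal randomized map from measurements to controls whose output distribution changes little between two adjacent measurement signals. We call this the *fixed-signal* definition.

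Privacy for fixed streams is known to differ from privacy for adaptively chosen streams [8]. Denisov et al. [9] show that the two notions agree when $\delta=0$ and for Gaussian matrix mechanisms, but not in general. In the simplest counterexample, described in [10], a mechanism publishes a random string and discloses its data if the string is sent back. Bun, Gaboardi and Wagaman [10] construct a problem that separates the two models, and ask for more natural ones. In control, the feedback path is a given noisy plant, and every use of it is charged to the cost. The results above do not say what can be achieved in this situation.

In this paper we bound the optimal cost of the problem in [1] from above and below, over all causal controllers. Section II gives the standing assumptions. The model is time-invariant, stabilizable and detectable, its boundary conditions are stationary, the input affects the measurements, and the zero input is not already optimal. We show there that for all $\epsilon,\delta>0$ a private controller can have bounded *regret*, meaning total excess cost over the non-private optimum. In contrast, the regret of a two-stage controller is at least linear in the horizon $T$.

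Sections III and IV contain the main results. They hold for a fixed model and fixed $\epsilon>0$, when $T$ and $L=\ln(1/\delta)$ are both large. Either one may be infinite.

| State matrix | Optimal regret |
|---|---|
| Spectral radius $<1$ | $(1+o(1))\min\{\mu T,\Gamma L\}$ |
| Spectral radius $1$, largest unit-circle Jordan block of size $m$ | order $\min\{T,L/\ln L\}^{4m/(2m+1)}$ |
| Spectral radius $>1$ | order $\min\{T,L/\ln L\}^{2}$ |

Here $\mu$ is the regret per step of the zero input. The constant $\Gamma$ comes from the Shannon capacity of the plant, and depends neither on $\epsilon$ nor on the adjacency radii.

The controllers with bounded regret meet the definition, but they should not be used to protect anyone. Section V shows that *every* controller with sublinear regret fails to be private in closed loop. LQG control thus exhibits a separation of the kind discussed in [10], although our accuracy criterion is evaluated in closed loop and differs from theirs. For stable plants, we also identify $\Gamma L$ as the regret at which the fixed-signal guarantee stops implying a closed-loop one. The controllers of [1] remain private in closed loop.

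Our constructions combine the echo idea of [9], [10] with the watermarks used to detect replay attacks [11], [12]. The view of a plant as a communication channel appears, for example, in [13]. The threshold tests come from channel coding [14], [15], and $1/\Gamma$ is a capacity per unit cost [16]. The lower bounds use group privacy, as in packing arguments [17], and for plants that are not stable they use an estimate in the spirit of data-rate theorems [18].

We end this section with some notation. Signals start at time $0$. The vector $x_{<t}$ stacks $x_0,\ldots,x_{t-1}$, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. A transfer function $X$ acts causally from zero initial conditions. Its impulse response is $X_0,X_1,\ldots$, and $X_{[t]}$ is its matrix on the first $t$ samples. The positive constants $c,c'$, and those hidden in $O(\cdot)$, may change between occurrences. They never depend on $T$, $\delta$ or the controller.

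## II. Problem Statement

### A. LQG Control of a Population with a Shared Input

As in [1], the population is described by
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t. \tag{1}$$
The vector $y_t=(y_{1,t},\ldots,y_{n,t})\in\mathbb R^p$ collects the measurements of $n$ agents, and $u_t\in\mathbb R^h$ is the broadcast input. The noises $w,v$ are white, centered and Gaussian with covariances $W,V\succ0$, and $x_0,w,v$ are independent. We do not need the block-diagonal structure assumed in [1].

A *controller* computes $u_t$ as a measurable function of $y_0,\ldots,y_t$ and of a random seed independent of $(x_0,w,v)$. Its cost is
$$J_T=\frac1{T+1}\,\mathbb E\Big[\sum_{t<T}\big(x_t^\top Qx_t+u_t^\top Ru_t\big)+x_T^\top Q_Tx_T\Big], \tag{2}$$
with $Q\succeq0$ and $R\succ0$.

**Assumption 1.** The pair $(A,B)$ is stabilizable, and $(A,C)$ and $(A,Q^{1/2})$ are detectable. Moreover $Q_T=P$ and $x_0\sim\mathcal N(0,\bar\Sigma)$, where $P$ and $\bar\Sigma$ are the stabilizing solutions of the control and prediction algebraic Riccati equations.

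Let $S=R+B^\top PB$, $K_c=-S^{-1}B^\top PA$, $\Sigma_e=C\bar\Sigma C^\top+V$ and $K_f=\bar\Sigma C^\top\Sigma_e^{-1/2}$. The non-private Kalman filter, started at $\hat x_0^-=0$, is
$$\xi_t=\Sigma_e^{-1/2}(y_t-C\hat x_t^-),\quad \hat x_t=\hat x_t^-+K_f\xi_t,\quad \hat x^-_{t+1}=A\hat x_t+Bu_t. \tag{3}$$
Both $A+BK_c$ and $A_f=A-AK_f\Sigma_e^{-1/2}C$ are Schur stable. Let $J_T^{\rm np}$ be the optimal cost without privacy. The usual completion of squares [19, Ch. 8] gives, for any controller, the regret
$$\mathcal R_T:=(T+1)(J_T-J_T^{\rm np})=\mathbb E\|\tilde u_{<T}\|^2,\qquad \tilde u_t:=S^{1/2}(u_t-K_c\hat x_t). \tag{4}$$
We set $\mathcal R_\infty=\lim_T\mathcal R_T$.

Next, define the causal systems
$$\begin{aligned}G&=C(zI-A)^{-1}B, & Y&=\Sigma_e^{1/2}+C(zI-A)^{-1}AK_f,\\ M&=S^{1/2}\big(I-K_c(zI-A)^{-1}B\big), & N&=S^{1/2}K_c(I-z^{-1}A)^{-1}K_f,\end{aligned} \tag{5}$$
and let $F=NY^{-1}$ and $H=Y^{-1}GM^{-1}$. The filter (3) realizes $Y^{-1}$, $Y^{-1}G$ and $F$ with state matrix $A_f$, and $M^{-1}$ has state matrix $A+BK_c$. Hence $Y^{-1}$, $F$ and $H$ are stable even when $A$ is not. Also, $H$ is strictly causal.

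In the coordinates $a=Mu$ and $r=Y^{-1}y$, the filter equations give, for *any* pair of signals $(y,u)$,
$$r=Ha+\xi,\qquad \tilde u=a-N\xi=a-F(y-Gu). \tag{6}$$
They also give $\hat x_{t+1}=(A+BK_c)\hat x_t+BS^{-1/2}\tilde u_t+K_f\xi_{t+1}$. So there is a constant $\bar c$ such that, for all $t$,
$$\|\hat x_{<t}\|+\|y_{<t}\|+\|r_{<t}\|\le\bar c\,\big(\|\tilde u_{<t}\|+\|\xi_{<t}\|\big). \tag{7}$$
In closed loop with (1), $y^0:=y-Gu$ is the output of the uncontrolled plant. Thus $\xi=Y^{-1}y^0$ is standard white Gaussian noise, independent of the seed, whatever the controller.

**Assumption 2.** $G\ne0$ and $N\ne0$.

If $G=0$ there is no feedback loop, and if $N=0$ the zero input is optimal. Assumptions 1 and 2 are in force throughout.

### B. Differential Privacy Constraint

Fix radii $\rho_1,\ldots,\rho_n>0$ and let $\rho=\max_i\rho_i$. Two signals $y,y'$ are *adjacent* if they differ only for one agent $i$, and $\sum_t\|y_{i,t}-y'_{i,t}\|^2\le\rho_i^2$. Let $\pi(\cdot\,|\,y)$ be the law of the control signal when the controller is fed the deterministic signal $y$.

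**Definition 1** ([1]). A controller is *$(\epsilon,\delta)$-private* if, for all adjacent $y,y'$ and all measurable sets $E$,
$$\pi(E\,|\,y)\le e^\epsilon\pi(E\,|\,y')+\delta. \tag{8}$$

For $T\in\mathbb N\cup\{\infty\}$ and $0\le\delta<1$, let $\mathcal R_T^*(\epsilon,\delta)$ be the infimum of $\mathcal R_T$ over the controllers that are $(\epsilon,\delta)$-private on horizon $T$. We write $L=\ln(1/\delta)$, with $L=L/\ln L=\infty$ when $\delta=0$.

We use the following standard facts [2], [3].

- Post-processing preserves privacy, and the parameters of independent releases add.
- Adding independent Laplace variables of scale $s/\epsilon$ to a map of $\ell_1$-sensitivity at most $s$ is $(\epsilon,0)$-private.
- For $\epsilon>0$ and $0<\delta<1/2$, adding white Gaussian noise of standard deviation $\kappa_{\delta,\epsilon}\,\rho\|F\|_{H_\infty}$ to $Fy$ is $(\epsilon,\delta)$-private on the infinite horizon. Here $\kappa_{\delta,\epsilon}=(q_\delta+\sqrt{q_\delta^2+2\epsilon})/(2\epsilon)$, and $q_\delta$ is the upper $\delta$-quantile of $\mathcal N(0,1)$. For fixed $\epsilon$, the variance is $O(L)$.

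### C. A First Solution: Watermark and Switch

Definition 1 examines the controller only on signals that do not respond to its output. A controller can detect whether its measurements respond, and stop adding noise once they do.

**Lemma 1.** *Consider an $(\epsilon,\delta_0)$-private base controller and a time $\tau$ such that $\{\tau\le t\}$ is determined by $y_{<t}$ and the seed. Suppose that for every fixed $y$, $\tau$ is finite with probability at most $\delta_1$. Then the controller that follows the base controller for $t<\tau$ and applies $u_t=K_c\hat x_t$ for $t\ge\tau$ is $(\epsilon,\delta_0+(1+e^\epsilon)\delta_1)$-private. Its regret is*
$$\mathcal R_\infty=\sum_{t\ge0}\mathbb E\big[\|\tilde u_t\|^2\,\mathbf 1\{\tau>t\}\big], \tag{9}$$
*where the right side is evaluated in the closed loop of the base controller.*

*Proof.* For fixed $y$ and a common seed, the two controllers agree unless $\tau<\infty$. Their output laws are therefore within $\delta_1$ in total variation. Using this on both sides of (8) proves the privacy claim. Formula (9) holds because the closed loops agree before $\tau$, and $\tilde u_t=0$ after the switch. ∎

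Let $j\ge1$ be the first index with $H_j\ne0$. Choose vectors $b_1,b_2$ with $\|b_2\|=1$ and $b_2^\top H_jb_1=1$. Let the seed contain independent $\mathcal N(0,1)$ variables $\zeta_t$, independent of the rest of the seed.

**Lemma 2.** *Suppose that $a_t=a_t'+\sigma\zeta_tb_1\mathbf 1\{t\ge t_0\}$, where $a'_t$ depends only on $y$, on $\zeta_{<t}$ and on the rest of the seed. Suppose that $\gamma:=\frac12\ln(1+\sigma^2)\ge2$. For $L_1>0$, define*
$$Z_k=\sum_{s<k}\Big(\gamma-\tfrac12(b_2^\top\xi_{t_0+j+s})^2\Big),\qquad \tau=t_0+j+\inf\{k:Z_k\ge L_1\}.$$
*For every fixed $y$, $\tau$ is finite with probability at most $e^{-L_1}$. In closed loop,*
$$\mathbb P(\tau>t_0+j+k)\le e^{L_1/2-\gamma k/4},\qquad k\ge0. \tag{10}$$

*Proof.* Fix $y$, and hence $r$. By (6), for $t\ge t_0$ we have $b_2^\top\xi_{t+j}=\theta_t-\sigma\zeta_t$, where $\theta_t$ is determined by $\zeta_{<t}$ and the rest of the seed. For every real $\theta$,
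$$\mathbb E\,e^{-(\theta-\sigma\zeta_t)^2/2}\le(1+\sigma^2)^{-1/2}. \tag{11}$$
So $e^{Z_k}$ is a nonnegative supermartingale starting at $1$. Its maximal inequality gives the first claim.

In closed loop, the variables $b_2^\top\xi_t$ are independent standard Gaussians. Hence $\mathbb Ee^{-Z_k/2}=(\sqrt2e^{-\gamma/2})^k\le e^{-\gamma k/4}$. Markov's inequality applied to the event $\{Z_k<L_1\}$ gives (10). ∎

We use base controllers of the form
$$a=X(y-Gu)+\nu+\sigma\zeta b_1,\qquad u=M^{-1}a, \tag{12}$$
where $X$ is causal and linear, and $\nu$ is a centered noise independent of $\zeta$. Since $G$ is strictly causal, $u$ can be computed recursively from $Xy+\nu$ and $\zeta$. So (12) is at least as private as $y\mapsto Xy+\nu$. By (6),
$$\tilde u=(X-F)Y\xi+\nu+\sigma\zeta b_1. \tag{13}$$

**Proposition 1.** *For all $\epsilon>0$ and $0<\delta<1$, some $(\epsilon,\delta)$-private controller has $\mathcal R_\infty<\infty$. Its steady-state cost equals the non-private optimum.*

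*Proof.* In (12), take $X=F$ and white Gaussian noise $\nu$ calibrated for $(\epsilon,\delta/2)$. Apply Lemma 2 with $t_0=0$, $\gamma=2$ and $L_1=L+\ln(2+2e^\epsilon)$. By Lemma 1, the switched controller is $(\epsilon,\delta)$-private. By (13), $\tilde u$ is independent of $\xi$, hence of $\tau$, and has constant variance. Thus (9) is a constant times $\mathbb E\tau$, which is finite by (10). ∎

It remains to find how small the regret can be made.

## III. Optimal Regret for Stable Plants

### A. The Plant as a Gaussian Channel

Let $A$ be Schur stable, so that $N$ is stable, and set $\mu=\|N\|_{H_2}^2>0$. Call a controller *blind* if it ignores $y$. By (6), a blind controller whose signal $a$ has power $\Pi$ incurs regret $\mu+\Pi$ per step while it sends $a$ over the Gaussian channel $r=Ha+\xi$.

Let $g_k(\omega)$ be the squared singular values of $H(e^{i\omega})$, and write $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}\sum_kf_k(\omega)\,d\omega$. The capacity of this channel and the least regret per nat are
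$$\mathsf C(\Pi)=\max_{\mathsf p\ge0,\ \langle\mathsf p\rangle\le\Pi}\tfrac12\langle\ln(1+g\,\mathsf p)\rangle,\qquad \Gamma=\min_{\Pi>0}\frac{\mu+\Pi}{\mathsf C(\Pi)}. \tag{14}$$

For $\theta\ge0$, the maximum of $\theta\,\mathsf C(\Pi)-\Pi$ is attained by the water-filling allocation $\mathsf p=(\theta/2-1/g)_+$. This maximum is continuous in $\theta$, vanishes at $0$, and is unbounded because $H\ne0$. It therefore equals $\mu$ at some $\theta$, and that $\theta$ is $\Gamma$. From now on $\mathsf p(g)=(\Gamma/2-1/g)_+$, with $\mathsf p(0)=0$. Writing $\bar{\mathcal I}=\frac12\langle\ln(1+g\,\mathsf p(g))\rangle$ and $\bar\Pi=\langle\mathsf p(g)\rangle$, we have
$$\Gamma\bar{\mathcal I}=\mu+\bar\Pi. \tag{15}$$

The finite-horizon counterparts are
$$\Phi_t=\mathsf p\big(H_{[t]}^\top H_{[t]}\big),\qquad \Omega_t=I+H_{[t]}\Phi_tH_{[t]}^\top,\qquad \mathcal I_t=\tfrac12\ln\det\Omega_t.$$
The Szegő theorem for block Toeplitz matrices [20] states that $t^{-1}\operatorname{Tr}f(H_{[t]}^\top H_{[t]})\to\langle f(g)\rangle$ for every continuous $f$ with $f(0)=0$. Hence
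$$\mathcal I_t/t\to\bar{\mathcal I},\qquad \operatorname{Tr}\Phi_t/t\to\bar\Pi. \tag{16}$$
Since $g/(1+g\,\mathsf p(g))=\min\{g,2/\Gamma\}$, a singular value decomposition gives
$$H_{[t]}^\top\Omega_t^{-1}H_{[t]}\preceq\frac2\Gamma I,\qquad \operatorname{Tr}(I-\Omega_t^{-1})=\frac2\Gamma\operatorname{Tr}\Phi_t. \tag{17}$$

Let $\varphi$ be the standard Gaussian density and $q_t$ the density of $\mathcal N(0,\Omega_t)$. For any signals $(y,u)$, define the information density by $\imath_0=0$ and
$$\imath_t=\ln\frac{\varphi(\xi_{<t})}{q_t(r_{<t})}=\mathcal I_t+\tfrac12\big(r_{<t}^\top\Omega_t^{-1}r_{<t}-\|\xi_{<t}\|^2\big). \tag{18}$$

### B. Comparison with a Blind Controller

The next lemma transfers inequalities from fixed signals to the closed loop. Neither it nor its consequence (19) requires $A$ to be stable.

**Lemma 3.** *Let $q$ be a positive probability density on $\mathbb R^{pt}$, and let $\imath=\ln(\varphi(\xi_{<t})/q(r_{<t}))$. Consider two controllers with closed-loop laws $\mathbb P,\mathbb P'$. Suppose that their laws of $u_{<t}$ satisfy $\pi(\cdot\,|\,y)\le e^{\epsilon'}\pi'(\cdot\,|\,y)+\delta'$ for all $y_{<t}$ in a measurable set $\mathcal Y$. Then, for every $\ell$ and every event $E$ determined by $(y_{<t},u_{<t},\xi_t)$,*
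$$\mathbb P(E,\ y_{<t}\in\mathcal Y,\ \imath\le\ell)\le e^{\epsilon'}\mathbb P'(E)+e^\ell\delta'.$$

*Proof.* Given the seed, $r_s$ equals $\xi_s$ plus a function of $r_{<s}$. So $r_{<t}$ has conditional density $\varphi(r_{<t}-H_{[t]}a_{<t})$. Averaging over the seed shows that the closed-loop law of $(r_{<t},u_{<t})$ is $e^{\imath}q(r)\,\pi(du\,|\,y)\,dr$. The same holds for $\pi'$.

Let $f(y_{<t},u_{<t})$ be the conditional probability of $E$. This is the same function for both controllers, since $\xi_t$ is an independent standard Gaussian vector. The assumed inequality extends from sets to functions with values in $[0,1]$. For each $y_{<t}\in\mathcal Y$, apply it to $f\,e^{\imath-\ell}\mathbf 1\{\imath\le\ell\}$. Multiplying by $e^\ell q(r)$ and integrating over $r$ proves the claim. ∎

Given an $(\epsilon,\delta)$-private controller, let $\mathbb P_{\rm b}$ be the closed-loop law of the blind controller obtained by feeding it the zero signal. Under $\mathbb P_{\rm b}$, $u$ is independent of $\xi$. A signal with $\|y_{<t}\|\le\Delta$ is joined to $0$ by at most $k=\sum_i\lceil\Delta/\rho_i\rceil$ adjacency steps. Iterating (8) gives $\pi(\cdot\,|\,y)\le e^{k\epsilon}(\pi(\cdot\,|\,0)+k\delta)$. Lemma 3 then yields
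$$\mathbb P(E,\ \|y_{<t}\|\le\Delta,\ \imath\le\ell)\le e^{k\epsilon}\big(\mathbb P_{\rm b}(E)+ke^\ell\delta\big). \tag{19}$$

We now show that a private controller with small realized regret can neither run for long nor send much information through the plant.

**Lemma 4.** *Let $A$ be Schur stable, $\epsilon\ge0$ and $0<\eta<1/3$. There is $c>0$ such that the following holds for all large enough $\Lambda$. If $\Gamma L\ge\Lambda$ and $T\le\Lambda/\mu$, then every $(\epsilon,\delta)$-private controller satisfies*
$$\mathbb P\Big(\|\tilde u_{<T}\|^2\le(1-3\eta)\Lambda,\ \ \max\{\mu T,\Gamma\imath_T\}>(1-\eta)\Lambda\Big)\le e^{-c\Lambda}. \tag{20}$$

*Proof.* Except with probability $e^{-c\Lambda}$, we have $\|\xi_{<T}\|^2\le2p\Lambda/\mu$. Suppose that this bound and the event in (20) both hold. By (6) and (7), $\|y_{<T}\|$ and $\|a_{<T}\|$ are at most some deterministic $\Delta=O(\sqrt\Lambda)$. For $0\le t\le T$, define
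$$E_t=\Big\{\|a_{<t}\|\le\Delta,\ \ \max\{\mu t,\Gamma\imath_{t+1}\}\ge\|\tilde u_{<t}\|^2+2\eta\Lambda\Big\}.$$
Since $H$ is strictly causal, $E_t$ is determined by $(y_{<t},u_{<t},\xi_t)$.

Put $\ell=(1-\eta)\Lambda/\Gamma$. Let $t$ be the first index below $T$ with $\imath_{t+1}>\ell$. If there is none, let $t=T$. In that case the event in (20) forces $\mu T>(1-\eta)\Lambda$. In both cases $\imath_t\le\ell$ and $E_t$ occurs. By (19) and a union bound, the probability in (20) is at most
$$e^{-c\Lambda}+\sum_{t\le T}e^{k\epsilon}\big(\mathbb P_{\rm b}(E_t)+ke^{-\eta\Lambda/\Gamma}\big),\qquad k=O(\sqrt\Lambda).$$
It therefore suffices to prove that $\mathbb P_{\rm b}(E_t)\le e^{-c\Lambda}$, uniformly in $t\le T$.

Under $\mathbb P_{\rm b}$, condition on a value of $a_{<t}$ of norm at most $\Delta$. By (6), the mean of $\|\tilde u_{<t}\|^2$ is
$$\|a_{<t}\|^2+\|N_{[t]}\|_F^2=\|a_{<t}\|^2+\mu t-O(1).$$
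By (17) and (18), the mean of $\Gamma\imath_{t+1}$ is at most
$$\|a_{<t}\|^2+\Gamma\mathcal I_{t+1}-\operatorname{Tr}\Phi_{t+1}=\|a_{<t}\|^2+\mu t+o(\Lambda).$$
The last equality follows from (15) and (16), uniformly for $t\le\Lambda/\mu$.

Both random variables are quadratic polynomials in a standard Gaussian vector of dimension $O(\Lambda)$. Their quadratic parts have operator norm $O(1)$, and their linear parts have norm $O(\sqrt\Lambda)$. Diagonalize the quadratic parts and apply Bernstein's inequality, together with the Gaussian tail bound for the linear parts. Each variable is then within $\eta\Lambda/2$ of its mean, except with probability $e^{-c\Lambda}$. When both are,
$$\max\{\mu t,\Gamma\imath_{t+1}\}-\|\tilde u_{<t}\|^2\le\eta\Lambda+o(\Lambda),$$
so $E_t$ does not occur for large $\Lambda$. ∎

### C. Exact Asymptotics

**Theorem 1.** *Let $A$ be Schur stable and fix $\epsilon\ge0$. Let $\Lambda=\min\{\mu T,\Gamma L\}$, with $T$ and $L$ not both infinite. Then*
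$$\mathcal R_T^*(\epsilon,\delta)=(1+o(1))\,\Lambda\qquad\text{as }\Lambda\to\infty.$$

*Proof.* For the lower bound, apply Lemma 4 on the horizon $T_0=\lfloor\Lambda/\mu\rfloor\le T$. For large $\Lambda$ we have $\mu T_0>(1-\eta)\Lambda$. Hence $\mathcal R_T\ge(1-e^{-c\Lambda})(1-3\eta)\Lambda$, and $\eta$ is arbitrary.

For the upper bound, the zero input gives $\mathcal R_T\le\mu T$. It remains to construct, for fixed $\eta>0$ and $L\to\infty$, a $(0,\delta)$-private controller with $\mathcal R_\infty\le(1+\eta+o(1))\Gamma L$.

Let $t_0=\lceil(1+\eta)L/\bar{\mathcal I}\rceil$ and $L_1=L+\ln4$. The base controller is blind. It draws $a_{<t_0}\sim\mathcal N(0,\Phi_{t_0})$, and uses $a_t=\sigma\zeta_tb_1$ for $t\ge t_0$, with $\gamma=2$. Set $\tau=t_0$ if $\imath_{t_0}\ge L_1$. Otherwise, take the time $\tau$ of Lemma 2.

For fixed $y$, the mean of $\varphi(r_{<t_0}-H_{[t_0]}a_{<t_0})$ over the seed is $q_{t_0}(r_{<t_0})$. So $e^{\imath_{t_0}}$ has mean $1$, and the first test passes with probability at most $\delta/4$. Lemma 2 gives the same bound for the second test. By Lemma 1, the switched controller is $(0,\delta)$-private.

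In closed loop, both quadratic forms in (18) are chi-square variables with $pt_0$ degrees of freedom. Thus $\imath_{t_0}/t_0\to\bar{\mathcal I}$ in probability, and the first test fails with a probability $p_L\to0$. By (15) and (16), the first $t_0$ steps contribute
$$\operatorname{Tr}\Phi_{t_0}+\|N_{[t_0]}\|_F^2=(1+\eta+o(1))\,\Gamma L$$
to (9). For $t\ge t_0$, the errors $\tilde u_t$ of the base controller are centered Gaussian vectors with bounded covariance. By the Cauchy–Schwarz inequality and (10), the remaining contribution is at most a constant times
$$j+\sum_{k\ge0}\min\{p_L,e^{(L_1-k)/2}\}^{1/2}=O(1+\sqrt{p_L}\,L)=o(L).\qquad∎$$

*Remark 1.* The controller just constructed satisfies (8) for all pairs of signals, adjacent or not. Theorem 1 shows that using a fixed $\epsilon>0$ and the adjacency radii brings no first-order improvement.

### D. A Scalar Example

Take $A=1/2$, $B=C=V=R=1$ and $W=Q=7/8$. Then $P=\bar\Sigma=1$, and
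$$\mu=\frac1{12},\qquad H(z)=\frac{z-1/2}{2(z-1/4)^2},\qquad \langle\ln g\rangle=-\ln4,\qquad \langle1/g\rangle=4+\frac1{48}.$$
A flat power allocation and Jensen's inequality give $\mathsf C(0.8)\ge\frac12\ln1.2$, so $\Gamma<9.7$. Dropping the constraint $\mathsf p\ge0$ gives
$$\theta\,\mathsf C(\Pi)-\Pi\le\frac\theta2\ln\frac\theta8-\frac\theta2+4+\frac1{48}.$$
At $\theta=9.4$ the right side is below $\mu$, so $\Gamma>9.4$.

As $\delta\to0$, doing nothing is therefore optimal to first order for horizons up to about $115\ln(1/\delta)$. Any longer horizon, including an infinite one, adds no further first-order regret.

## IV. Marginally Stable and Unstable Plants

Suppose now that $A$ is not Schur stable. Set $\alpha=2$ if its spectral radius exceeds $1$. Otherwise, let $m$ be the size of its largest Jordan block on the unit circle, and set $\alpha=4m/(2m+1)$. In both cases $4/3\le\alpha\le2$.

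The controller must now use feedback before it switches. The first lemma provides this feedback with $\delta=0$, through a factorization of the kind used in matrix mechanisms [21].

**Lemma 5.** *Fix $\epsilon>0$. For each $t\ge2$ there are a causal linear system $X$ and a centered noise $\nu$, independent of $\xi$, such that $y\mapsto(Xy+\nu)_{<t}$ is $(\epsilon/2,0)$-private and*
$$\mathbb E\big\|\big((X-F)Y\xi+\nu\big)_{<t}\big\|^2=O(t^\alpha).$$

*Proof.* For any $X$, take a singular value decomposition $X_{[t]}=U_1\Xi U_2^\top$. By the Cauchy–Schwarz inequality, the map $y\mapsto\Xi^{1/2}U_2^\top y_{<t}$ has $\ell_1$-sensitivity at most $\rho\|X_{[t]}\|_*^{1/2}$. Apply the Laplace mechanism to this map and multiply by $U_1\Xi^{1/2}$. The result has the form $(Xy+\nu)_{<t}$, with
$$\mathbb E\|\nu_{<t}\|^2=8\rho^2\|X_{[t]}\|_*^2/\epsilon^2.$$
The noise can be drawn in advance, so the release is causal. If $\alpha=2$, take $X=F$, for which $\|X_{[t]}\|_*=O(t)$.

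Otherwise, let $\beta=t^{-1/(2m+1)}$ and
$$\Psi(z)=\prod_\lambda\left(\frac{1-\lambda z^{-1}}{1-(1-\beta)\lambda z^{-1}}\right)^m,\qquad X=(1-\Psi)^2F.$$
The product runs over the distinct unit-circle eigenvalues of $A$, so $\Psi$ has real coefficients. Each fraction differs from $1$ by a stable system with $H_\infty$ norm $1$ and squared $H_2$ norm at most $\beta$. Telescoping gives $\|\Psi\|_{H_\infty}=O(1)$ and $\|1-\Psi\|_{H_2}^2=O(\beta)$. Therefore
$$\|X_{[t]}\|_*\le\big\|((1-\Psi)I_h)_{[t]}\big\|_F^2\,\|F\|_{H_\infty}=O(\beta t).$$

Moreover $(X-F)Y=-(2-\Psi)\Psi N$. The numerator of $\Psi$ cancels the unit-circle poles of $N$, leaving a stable system that does not depend on $\beta$. For the denominator, we have $|z-(1-\beta)\lambda|\ge(\beta+|z-\lambda|)/3$ when $|z|=1$. Hence
$$\|\Psi N\|_{H_2}^2=O\Big(\int_0^\pi(\beta+\omega)^{-2m}d\omega\Big)=O(\beta^{1-2m}).$$
The total error is $O(\beta^2t^2+\beta^{1-2m}t)=O(t^\alpha)$. ∎

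The second lemma shows that a blind controller is very unlikely to do comparably well.

**Lemma 6.** *There is $c_1\in(0,1]$ such that, for all large $t$ and every blind controller,*
$$\mathbb P\big(\|\hat x_{<t}\|^2\le c_1t^\alpha\big)\le\exp(-c_1t^{\alpha/2}).$$

*Proof.* Condition on $u$. Then $\hat x_s$ is a deterministic vector plus $\sum_{k\le s}A^{s-k}K_f\xi_k$. If $\chi^*$ is a left eigenvector of $A$ with eigenvalue $|\lambda|\ge1$, then $\chi^*K_f\ne0$. Otherwise we would have $\chi^*A_f=\lambda\chi^*$, contradicting the stability of $A_f$.

Suppose first that some $|\lambda|>1$, and take $\|\chi\|=1$. The real or imaginary part of $\chi^*\hat x_{t-1}$ is Gaussian with standard deviation at least $c|\lambda|^t$. Hence $\mathbb P(\|\hat x_{<t}\|\le t)=O(t|\lambda|^{-t})$, which proves the claim.

In the remaining case, let $\lambda$ be a unit-circle eigenvalue with a Jordan block of size $m$. Choose a unit vector $\chi$ such that $\chi^*(A-\lambda I)^{m-1}$ is a left eigenvector for $\lambda$. By the binomial formula and the observation above, $\lambda^{-s}\chi^*A^sK_f$ is a vector-valued polynomial in $s$ of degree exactly $m-1$. Its partial sums $f(k)=\sum_{s<k}\lambda^{-s}\chi^*A^sK_f$ form a polynomial of degree $m$.

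Split time into blocks of length $l=\lceil t^{1/(2m+1)}\rceil$. For each block, let
$$U=l^{-1/2}\sum_{s\in\text{block}}\lambda^{-s}\chi^*\hat x_s,\qquad\text{so that}\qquad |U|^2\le\sum_{s\in\text{block}}\|\hat x_s\|^2.$$
Given the innovations before the block, $U$ is Gaussian with variance $l^{-1}\sum_{k=1}^l\|f(k)\|^2\ge c\,l^{2m}$. Its real or imaginary part carries at least half of this variance. By (11), the conditional mean of $\exp(-|U|^2/l^{2m})$ is at most $e^{-c'}$. Iterating over the complete blocks and using Markov's inequality, we obtain for large $t$
$$\mathbb P\big(\|\hat x_{<t}\|^2\le c_1t^\alpha\big)\le\exp\big(c_1t^\alpha l^{-2m}-c'\lfloor t/l\rfloor\big)\le\exp\big((c_1-c'/2)\,t^{\alpha/2}\big).$$
Take $c_1=\min\{1,c'/4\}$. ∎

**Theorem 2.** *Suppose that $A$ is not Schur stable, and fix $\epsilon>0$. There are $c,c'>0$ such that, for all large enough $T$ and $L$, not both infinite,*
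$$c\,\bar T^\alpha\le\mathcal R_T^*(\epsilon,\delta)\le c'\,\bar T^\alpha,\qquad \bar T=\min\{T,L/\ln L\}.$$

*Proof.* We start with the upper bound. If $\bar T=T$, use (12) with $\sigma=0$ and the pair $(X,\nu)$ of Lemma 5.

Otherwise, let $\sigma^2=L^{1/4}$, $L_1=L+\ln(2+2e^\epsilon)$ and $t_1=j+\lceil4L_1/\gamma\rceil$. Since $\gamma\ge\frac18\ln L$, we have $\gamma\ge2$ for large $L$, and $t_1=O(\bar T)$. In (12), use the pair $(X,\nu)$ of Lemma 5 for the outputs before time $t_1$. For the later outputs, use $F$ and independent white Gaussian noise calibrated for $(\epsilon/2,\delta/2)$. This base controller is $(\epsilon,\delta/2)$-private. Switching at the time of Lemma 2, with $t_0=0$, gives an $(\epsilon,\delta)$-private controller.

By (13), the first $t_1$ steps contribute $O(t_1^\alpha+L^{1/4}t_1)$ to (9). This is $O(\bar T^\alpha)$, because $\alpha\ge4/3$. Afterwards, $\tilde u_t$ is independent of $\tau$ and has second moment $O(L)$. By (10), $\mathbb P(\tau>t_1+s)\le e^{-L_1/2-s/2}$. So the remaining contribution is $O(Le^{-L/2})$.

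For the lower bound, let $t=\lfloor\bar T/(4p)\rfloor$. For a constant $\eta\in(0,1)$ to be chosen, consider the event
$$E_0=\big\{\|\tilde u_{<t}\|\le\eta t^{\alpha/2},\ \ \|\xi_{<t}\|\le\eta t^{\alpha/2}\big\}.$$
By (7), on $E_0$ the norms of $\hat x_{<t}$, $y_{<t}$ and $r_{<t}$ are at most $\Delta=2\bar c\,\eta t^{\alpha/2}$. Let $q$ be the density of $\mathcal N(0,t^2I_{pt})$. On $E_0$,
$$\imath\le\ell:=pt\ln t+2\bar c^{\,2}.$$
If $\delta>0$, then $pt\ln t\le L/4$. So $e^\ell\delta\le e^{-t}$ for large $L$, and this also holds when $\delta=0$.

Choose $\eta$ so small that $\Delta^2\le c_1t^\alpha$ and that $k=\sum_i\lceil\Delta/\rho_i\rceil$ satisfies $k\epsilon\le n\epsilon+c_1t^{\alpha/2}/2$. Apply (19) with $E=\{\|\hat x_{<t}\|\le\Delta\}$, and then Lemma 6:
$$\mathbb P(E_0)\le e^{n\epsilon+c_1t^{\alpha/2}/2}\big(e^{-c_1t^{\alpha/2}}+ke^{-t}\big).$$
The right side tends to $0$, since $c_1\le1$ and $\alpha\le2$. Also, $\mathbb P(\|\xi_{<t}\|>\eta t^{\alpha/2})\to0$ because $\alpha>1$. Hence $\mathcal R_T\ge\eta^2t^\alpha/2$ for large $t$, for every private controller. ∎

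*Remark 2.* For fixed $\epsilon>0$, the optimal steady-state cost is discontinuous at $\delta=0$. For every $\delta>0$ it equals the non-private cost. At $\delta=0$ it equals the cost of the zero input if $A$ is Schur stable, and it is infinite otherwise. The ten-agent control example of [1] has an eigenvalue $1.1$, so its exponent is $\alpha=2$.

## V. Privacy in Closed Loop

We now examine what Definition 1 guarantees once the controller is connected to the plant. Let $d$ be a deterministic offset adjacent to the zero signal. Let $\mathbb P_d$ be the closed-loop law of $(y,u)$ when the controller receives $y+d$ in place of $y$. We say that a controller is *$(\epsilon,\delta)$-private in closed loop* if
$$\mathbb P(E)\le e^\epsilon\,\mathbb P_d(E)+\delta \tag{21}$$
for all such $d$ and all events $E$. As usual in differential privacy, the observer may know the nominal data and tries to detect the offset.

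Condition (21) is a weak requirement. It follows from differential privacy of the closed-loop map $y^0\mapsto u$, by averaging over $y^0$. A two-stage controller of [1] with aggregation matrix $D$ satisfies it, because $u$ can be computed recursively from $Dy^0$ plus the calibrated noise. When $\delta=0$, every private controller satisfies (21), by Lemma 3 with $\ell\to\infty$. Both observations are in line with [9]. In particular, the cases $\delta=0$ of Theorems 1 and 2 concern controllers that are private in closed loop.

Since $F\ne0$, we can fix a lag $l$ and a vector $\bar d$, supported on one agent $i$ and of norm $\rho_i$, such that $F_l\bar d\ne0$.

**Proposition 2.** *A controller with $\liminf_T\mathcal R_T/T=0$ is not $(\epsilon',\delta')$-private in closed loop for any $\epsilon'<\infty$ and $\delta'<1$. Offsets affecting a single time step suffice to violate (21).*

*Proof.* There is a sequence of times $t\to\infty$ along which $\mathbb E\|\tilde u_t\|^2\to0$. Let $d$ equal $\bar d$ at time $t-l$ and $0$ elsewhere. Let $E=\{\|\tilde u_t\|<\|F_l\bar d\|/2\}$, so that $\mathbb P(E)\to1$.

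Under $\mathbb P_d$, the pair $(y+d,u)$ obeys the nominal closed-loop equations with innovations $\xi+Y^{-1}d$. Its control error at time $t$ is $\tilde u_t-F_l\bar d$, whose norm exceeds $\|F_l\bar d\|/2$ on $E$. The likelihood ratio of the shifted innovations has second moment at most $\exp(\rho^2\|Y^{-1}\|_{H_\infty}^2)$. By the Cauchy–Schwarz inequality, $\mathbb P_d(E)=O\big(\sqrt{1-\mathbb P(E)}\big)\to0$. ∎

It follows that a two-stage controller has $\liminf_T\mathcal R_T/T>0$, and that any controller removing this price must give up closed-loop privacy. For stable plants, we can locate the point at which this loss becomes possible.

**Theorem 3.** *Let $A$ be Schur stable, $\epsilon\ge0$ and $0<\eta<1$.*

1. *There is $c>0$ such that, for all small enough $\delta>0$, every $(\epsilon,\delta)$-private controller satisfies*
$$\mathbb P\big(E,\ \|\tilde u_{<T}\|^2\le(1-\eta)\Gamma L\big)\le e^\epsilon\,\mathbb P_d(E)+\delta^c$$
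*for all horizons $T$, all offsets $d$ adjacent to zero and all events $E$ determined by $(y_{<T},u_{<T})$.*

2. *There are $(0,\delta)$-private controllers, with corresponding $T$, $d$ and $E$ as above, such that $\mathbb P_d(E)=0$ and, as $\delta\to0$,*
$$\mathbb P\big(E,\ \|\tilde u_{<T}\|^2\le(1+\eta)\Gamma L\big)\to1.$$

*Proof.* For the first part, use Lemma 4 with $\Lambda=\Gamma L$ and parameter $\eta/3$. If $T\ge\lfloor\Lambda/\mu\rfloor$, the lemma at horizon $\lfloor\Lambda/\mu\rfloor$ bounds the left side by $e^{-c\Lambda}$.

For smaller $T$, the lemma allows us to add the condition $\imath_T\le(1-\eta/3)L$, at a cost of $e^{-c\Lambda}$. Now apply Lemma 3 with $q=q_T$ and $\pi'(\cdot\,|\,y)=\pi(\cdot\,|\,y+d)$. The left side is at most $e^\epsilon\mathbb P_d(E)+\delta^{\eta/3}+e^{-c\Lambda}$, which proves the claim.

For the second part, take the controller from the proof of Theorem 1 with parameter $\eta/2$. Let $d$ equal $\bar d$ at time $t_0$ and $0$ elsewhere. Put $s=t_0+l$, $T=s+1$ and $E=\{\tilde u_s=0\}$.

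Under $\mathbb P$, the switch occurs at $t_0$ with probability tending to $1$. Moreover $\|\tilde u_{<t_0}\|^2$ has mean $(1+\eta/2+o(1))\Gamma L$. Its variance is $O(L)$, because $\Phi_{t_0}\preceq\frac\Gamma2I$ and $N$ is stable. This gives the stated limit.

Under $\mathbb P_d$, if the controller has switched by time $s$, then $\tilde u_s=F_l\bar d\ne0$. If it has not, then $\tilde u_s=\sigma\zeta_sb_1-(N\xi)_s$, which is almost surely nonzero. Hence $\mathbb P_d(E)=0$. ∎

## VI. Conclusion

Under Assumptions 1 and 2, the differentially private LQG problem posed in [1] has the same optimal steady-state cost as the non-private problem whenever $\epsilon,\delta>0$. We determined the remaining regret to first order for stable plants, and up to constant factors for all other plants. The improvement over the two-stage architecture comes from sending about $\ln(1/\delta)$ nats through the plant, after which the fixed-signal definition no longer constrains the closed loop. A privacy analysis of a general nonlinear controller with $\delta>0$ should therefore be carried out for the closed-loop map.

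We have not determined the leading constants in Theorem 2, nor the optimal cost under (21) when $\delta>0$. It would also be useful to find the counterpart of Theorem 3 for Rényi and Gaussian differential privacy.
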